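\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsmath,amssymb,array}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\circl}{{\mathbb T}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cl}{{\mathcal L}}
\newcommand{\cd}{{\mathcal D}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{On Tempered Overfitting and the Nearest-Neighbor Rule\\ in Univariate ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Neural networks that interpolate noisy labels are often observed to have a test error proportional to the noise level. \citet{kornowski2023} studied this phenomenon in depth-$2$ univariate ReLU networks, where gradient flow converges in direction to a KKT point of the max-margin problem. For label noise $p$ they placed the clean test error of every KKT point between order $p^5$ and order $\sqrt{p}$, and conjectured that it is linear in $p$ for the networks that training finds. We prove that it tends to exactly $p$, for all KKT points and all widths. The reason is deterministic. Although a KKT point need not be even a local optimum, it classifies like the nearest-neighbor rule on all but $O(1+\log(1/\Delta))$ of the intervals between training inputs, where $\Delta$ is their separation. We show that this bound is tight. It follows that for every distribution with an atomless input marginal, the test error of all KKT points converges to the Cover--Hart limit, which is at most twice the Bayes error.
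\end{abstract}

\section{Introduction}

A basic puzzle about overparameterized neural networks is that they can fit mislabeled examples exactly and still make useful predictions. \citet{mallinar2022} observed that their overfitting is often \emph{tempered}: as the sample grows, the test error approaches a value that is neither optimal nor trivial, and is roughly linear in the noise level. \citet{nakkiran2020} found that interpolating networks reproduce the noise of the training labels at test time. Both phenomena provably hold for the one-nearest-neighbor rule \citep{cover1967,nakkiran2020}. For trained networks they are much less understood.

The natural tool for studying them is the implicit bias of training. Once gradient flow on a homogeneous network fits the data, it converges in direction to a KKT point of the problem of maximizing the margin \citep{lyu2020,ji2020}. \citet{kornowski2023} applied this fact to depth-$2$ ReLU networks in the simplest noisy model: the inputs are uniform on $[0,1]$, the correct label is always $+1$, and each training label is flipped with probability $p$. They proved that for large samples the clean test error of every KKT point lies between $cp^5$ and $C\sqrt{p}$. They conjectured that the true dependence is linear, at least for the networks that training is likely to reach, and obtained bounds $cp$ and $Cp$ under the assumption that the KKT point is a local optimum.

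Gradient flow does not guarantee this assumption. \citet{vardi2022} showed that in depth-$2$ ReLU networks it can converge to a KKT point which is not a local optimum, with constant probability over the initialization. Recently, \citet{drabik2026} characterized the global optima in the univariate case, and proved that all KKT points become globally optimal if a free skip connection is added. They also showed that suboptimal KKT points do exist in the standard architecture. Thus, the test error of the networks that gradient flow may return has remained undetermined.

In this work we determine it. Our starting point is the idea behind the positive depth-$2$ results of \citet{vardi2022}: since every neuron of a KKT point is balanced, the multipliers of the non-convex problem form a dual certificate for a convex problem with the activation patterns held fixed. They use this certificate to prove optimality under additional assumptions. We use it without any such assumption, and for another purpose. All neurons share the same multipliers, so the certificate lets us compare neurons whose kinks are close to each other. The comparison forces the network to behave like the nearest-neighbor rule, except near two points that depend on the multipliers.

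Our results are listed below, and Table~\ref{table:1} compares them with prior work. The upper bounds hold for every width and every KKT point, and also for the leaky ReLU activation.

\vspace{0.3cm}
{\bf Arbitrary datasets:}
\begin{itemize}
	\item The network agrees with the nearest-neighbor rule on all but $O(1+\log(1/\Delta))$ of the intervals between consecutive inputs. Here $\Delta$ is the smallest angle between two of the vectors $(x_i,1)$.
	\item If the labels switch $r$ times, then the network has $r+O(1+\log(1/\Delta))$ linear regions, and never more than $3r+51$. Every interpolating network needs at least $r$.
\end{itemize}

{\bf Random datasets:}
\begin{itemize}
	\item In the model of \citet{kornowski2023} with $n$ examples, the clean test error is $p \pm O\big(\sqrt{p/n}+\log^2(n)/n\big)$. This proves their conjecture, and identifies the constant as $1$.
	\item For every distribution with an atomless input marginal, the test error converges to the asymptotic error of the nearest-neighbor rule. Moreover, the calibration and agreement properties conjectured by \citet{nakkiran2020} hold in the large-sample limit.
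\end{itemize}

{\bf A matching lower bound:}
\begin{itemize}
	\item There are datasets of size $n$ with $\Delta \geq 2^{-O(n)}$ on which a strict local optimum disagrees with the nearest-neighbor rule on $n-6$ intervals. Gradient flow converges to such a classifier from an open set of initializations.
\end{itemize}

Section~\ref{sec:preliminaries} contains the definitions and the prior results that we use or improve, and further related work appears in Appendix~\ref{app:related}. Sections~\ref{sec:arbitrary}, \ref{sec:random} and~\ref{sec:lower} present the three groups of results with proof ideas. The complete proofs are in Appendix~\ref{app:proofs}.

\begin{table}[t]
\begin{center}
\small
\begin{tabular}{|m{11em} || m{15em} | m{12em}|}
 \hline
 & Previously known & This work (all KKT points) \\
 \hline\hline
 Limiting clean error, uniform inputs and constant target & KKT points: in $[cp^5,\,C\sqrt{p}]$ \newline Local optima: in $[cp,\,Cp]$ \newline \citep{kornowski2023} & Exactly $p$ \newline (Thm.~\ref{thm:tempered}) \\
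 \hline
 Agreement with the nearest-neighbor rule & Global optima, or with a skip connection$^*$ \citep{drabik2026} & Up to $O(1+\log\frac{1}{\Delta})$ intervals; tight (Thms.~\ref{thm:structure}, \ref{thm:lower}) \\
 \hline
 Linear regions & KKT points: $32r+67$ \newline \citep{safran2022} \newline Global optima, or with a skip connection$^*$: $r$ \citep{drabik2026} & $r+O(1+\log\frac{1}{\Delta})$, and at most $3r+51$ (Thm.~\ref{thm:regions}) \\
 \hline
\end{tabular}
\end{center}
\caption{Results on depth-$2$ univariate ReLU classifiers. $^*$Under a sign condition on the inputs (see Section~\ref{sec:preliminaries}).}
\label{table:1}
\end{table}

\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{Notations.}
We write $[n]=\{1,\ldots,n\}$, use $\norm{\cdot}$ for the Euclidean norm, and $\log$ for the natural logarithm. For $x \in \reals$ let
\[
	h(x)=\sqrt{1+x^2}~, \qquad \varphi(x)=\arctan(x)~.
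\]
These are the length and the angle of the vector $(x,1)$. We also view $\varphi(x)$ as a point of the circle $\circl=\reals/\pi\mathbb{Z}$, whose arc-length distance is denoted by $\dist$ and takes values in $[0,\pi/2]$. The \emph{angular length} of an interval $I \subseteq \reals$ is the length of $\varphi(I)$.

\paragraph{Datasets and the nearest-neighbor rule.}
A dataset is a set $S=\{(x_i,y_i)\}_{i=1}^n \subseteq \reals \times \{-1,1\}$ with $n \geq 2$, indexed so that $x_1<\ldots<x_n$. Its \emph{separation} is $\Delta=\min_i \left(\varphi(x_{i+1})-\varphi(x_i)\right)$. For inputs in $[-R,R]$ it is within a factor $1+R^2$ of the smallest distance between inputs. The \emph{gaps} of $S$ are the $n+1$ components of $\reals \setminus \{x_1,\ldots,x_n\}$. A \emph{switch gap} is a gap $(x_i,x_{i+1})$ with $y_i \neq y_{i+1}$, and $r$ denotes the number of switch gaps.

Let $\NN_S(x)$ be the label of the input closest to $x$, with ties broken to the left. A gap is \emph{bad} for a function $f$ if it contains a point $x$, other than its midpoint, with $f(x)\NN_S(x) \leq 0$. (Unbounded gaps have no midpoint.)

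\paragraph{Neural networks.}
A depth-$2$ network of width $k$ has parameters $\btheta=(v_j,w_j,b_j)_{j \in [k]} \in \reals^{3k}$ and computes
\[
	f_\btheta(x)=\sum_{j \in [k]} v_j \sigma(w_j x+b_j)~, \qquad \sigma(z)=\max\{z,\alpha z\}~.
\]
Here $\alpha \in [0,1)$ is fixed. The ReLU is the case $\alpha=0$. No constant in this paper depends on $\alpha$ or $k$.

\paragraph{Gradient flow and the max-margin problem.}
Let $\ell(q)=e^{-q}$ or $\ell(q)=\log(1+e^{-q})$, and let $\cl(\btheta)=\sum_{i} \ell(y_i f_\btheta(x_i))$. By gradient flow we mean a solution of $\dot{\btheta}(t) \in -\partial^\circ \cl(\btheta(t))$, where $\partial^\circ$ is the Clarke subdifferential. The max-margin problem is
\begin{equation}
\label{eq:problem}
	\min_{\btheta \in \reals^{3k}} \frac{1}{2}\norm{\btheta}^2 \;\;\;\; \text{s.t. } \;\;\; \forall i \in [n] \;\; y_i f_\btheta(x_i) \geq 1~.
\end{equation}
Its KKT conditions are spelled out in Appendix~\ref{app:KKT}. They are linked to training by the following theorem.

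\begin{theorem}[\citealp{lyu2020,ji2020}]
\label{thm:known}
	Suppose that gradient flow satisfies $\cl(\btheta(t_0))<\ell(0)$ at some time $t_0$. Then $\btheta(t)/\norm{\btheta(t)}$ converges to the direction of a KKT point of Problem~\ref{eq:problem}. Moreover, the smoothed margin $\tilde{\gamma}(\btheta)=\ell^{-1}(\cl(\btheta))/\norm{\btheta}^2$ is non-decreasing along the trajectory for $t \geq t_0$.
\end{theorem}

Hence, a statement about all KKT points applies to every run of gradient flow that fits the data in this sense, whatever its initialization. Like \citet{kornowski2023}, we take this fit as given. Sufficient conditions for it can be found in \citet{safran2022} and \citet{telgarsky2022}.

\paragraph{Known structure of univariate solutions.}
\citet{safran2022} proved that a KKT point of Problem~\ref{eq:problem} has at most $32r+67$ linear regions. Their analysis underlies the bounds $cp^5$ and $C\sqrt{p}$ mentioned above. A count of regions cannot yield the lower bound $cp$, since it allows a network to fit each isolated noisy example with an arbitrarily narrow spike.

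The closest structural result is due to \citet{drabik2026}, following \citet{boursier2023}. They assume that the inputs in the first two runs of equal labels are negative and those in the last two runs are positive, which excludes data in $[0,1]$. They prove that the global optimum over all widths is unique as a function, has $r$ linear regions, and on each switch gap interpolates linearly between the two labels. In particular, it classifies like $\NN_S$. With a free skip connection they obtain the same conclusion for all KKT points. Their argument reverses neurons, using the identity $\sigma(z)-\sigma(-z)=z$ for the ReLU and letting the skip connection absorb the difference. In Problem~\ref{eq:problem} neurons cannot be reversed, and Theorem~\ref{thm:lower} shows that the conclusion can then fail on almost every switch gap.

\section{Arbitrary datasets}
\label{sec:arbitrary}

We begin with our main structural result, which makes no assumption on the inputs or on the labels.

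\begin{theorem}
\label{thm:structure}
	Let $S$ be a dataset with separation $\Delta$, and let $\btheta$ be a KKT point of Problem~\ref{eq:problem} of any width. Then:
	\begin{enumerate}
		\item Apart from the switch gaps, at most $8$ gaps contain a zero of $f_\btheta$.
		\item At most $16\log_2(2\pi/\Delta)+8$ gaps are bad for $f_\btheta$.
		\item There is a set $Z \subseteq \circl$ of one or two points such that, for every $\rho \in (0,\pi]$, all but at most $16\log_2(2\pi/\rho)+12$ of the bad gaps are contained in $\{x : \dist(\varphi(x),Z) \leq 2\rho\}$.
	\end{enumerate}
\end{theorem}
\begin{proof}[Proof idea (the full proof is in Appendices~\ref{app:auxiliary} and~\ref{app:structure})]
	Consider the examples with positive multipliers. Take a maximal run of them with label $+1$, and the interval between the two negative ones that surround it. On this interval the network rises from $-1$ to $1$ and returns to $-1$, so it has a concave kink. Call the interval regular if no neuron has a convex kink in it, and define regularity symmetrically for negative runs. If two consecutive intervals are regular, then there is no kink in their overlap. The network is then affine between $-1$ and $1$ there, and crosses zero at the midpoint.

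	Now suppose that the interval contains both a concave and a convex kink, at angular distance $\zeta$. The certificate shows that the two neurons must face opposite directions. It also shows that somewhere between the kinks
	\[
		\frac{(1+\alpha)\left|\sum_i \lambda_i y_i (x_i-t)\right|}{h(t)} = 1+\cos\zeta~,
	\]
	where $\lambda_i$ are the multipliers. The left-hand side is the absolute value of a sinusoid in $\varphi(t)$, and it is the same sinusoid for all intervals. Hence $t$ is within angle $\zeta$ of the set $Z$ on which this function is closest to $2$. Thus, an irregular interval is at least as long as its distance from $Z$, and only logarithmically many intervals can have this property.
\end{proof}

Part (3) does not involve $\Delta$, which will allow us to handle input distributions that have no density. The same analysis also shows that KKT points are nearly as sparse as possible.

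\begin{theorem}
\label{thm:regions}
	Let $S$ be a dataset with $r$ switch gaps and separation $\Delta$, and let $\btheta$ be a KKT point of Problem~\ref{eq:problem} of any width. Then the number of linear regions of $f_\btheta$ is at most
	\[
		\min\left\{3r+51,\;\; r+16\log_2(2\pi/\Delta)+53\right\}~.
	\]
\end{theorem}

The proof, given in Appendix~\ref{app:regions}, assigns the kinks to runs of equal labels and shows that almost every run receives only one. Any piecewise linear function that classifies $S$ correctly has at least $r$ regions, since its slope must take alternating signs in successive switch gaps. Hence the leading constant in the second bound is optimal.

\section{Random datasets}
\label{sec:random}

In this section the inputs are drawn i.i.d.\ from an atomless distribution $\mu$ on $\reals$. (With atoms, noisy labels eventually conflict and interpolation is impossible.) Let
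\[
	\omega(\rho)=\sup_{z \in \circl} \mu\left(\{x : \dist(\varphi(x),z) \leq \rho\}\right)~.
\]
Since $\mu$ is atomless and $\circl$ is compact, $\omega(\rho) \to 0$ as $\rho \to 0$. We first show that the bad gaps carry little mass, even when the labels are chosen adversarially.

\begin{theorem}
\label{thm:disagreement}
	Let $\mu$ be atomless and $\delta \in (0,1)$. With probability at least $1-\delta$ over $n$ inputs drawn from $\mu$, the following holds for every labeling of the inputs, every KKT point $\btheta$ of Problem~\ref{eq:problem} of any width, and every $\rho \in (0,\pi]$:
	\[
		\Pr_{x \sim \mu}\left[f_\btheta(x)\NN_S(x) \leq 0\right] \leq 2\omega(2\rho)+\left(16\log_2\frac{2\pi}{\rho}+12\right)\frac{\log((n+1)/\delta)}{n}~.
	\]
\end{theorem}

See Appendix~\ref{app:disagreement} for the proof. With $\rho=1/n$ the bound tends to zero for every atomless $\mu$, and it is $O(\log^2(n/\delta)/n)$ if $\mu$ has bounded support and bounded density. We can now settle the conjecture of \citet{kornowski2023}.

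\begin{theorem}
\label{thm:tempered}
	Let $p \in [0,1/2)$ and $\delta \in (0,1)$. Draw $n \geq 2$ i.i.d.\ examples, where $x$ is uniform on $[0,1]$ and, independently, $y=-1$ with probability $p$ and $y=1$ otherwise. With probability at least $1-\delta$, every KKT point $\btheta$ of Problem~\ref{eq:problem} of any width satisfies
	\[
		\left|\Pr_{x \sim \mathrm{Unif}[0,1]}\left[f_\btheta(x) \leq 0\right]-p\right| \leq C\left(\sqrt{\frac{p\log(2/\delta)}{n}}+\frac{\log^2(n/\delta)}{n}\right)~,
	\]
	where $C$ is an absolute constant.
\end{theorem}

The first term is the sampling fluctuation of the nearest-neighbor rule itself, and the second bounds the effect of the choice of KKT point. The proof is in Appendix~\ref{app:tempered}.

In the limit, the uniform inputs and the constant target play no role. For a distribution $\cd$ on $\reals \times \{-1,1\}$ let $\eta(x)=\Pr[y=1 \mid x]$, and let $R_{\NN}=2\,\E[\eta(x)(1-\eta(x))]$ be the limit of \citet{cover1967}. Recall that $R_{\NN}$ is at most twice the Bayes error.

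\begin{theorem}
\label{thm:universal}
	Let $\cd$ be a distribution on $\reals \times \{-1,1\}$ with an atomless input marginal. There is a sequence $\epsilon_n \to 0$, depending only on $\cd$, with the following property. Fix any measurable $\psi:\reals \to [-1,1]$, and draw two independent samples $S,S' \sim \cd^n$. With probability at least $1-\epsilon_n$, all KKT points $\btheta$ for $S$ and $\btheta'$ for $S'$, of any widths, satisfy the following for a fresh example $(x,y) \sim \cd$:
	\begin{enumerate}
		\item \emph{(Test error)} $\left|\Pr[y f_\btheta(x) \leq 0]-R_{\NN}\right| \leq \epsilon_n$.
		\item \emph{(Calibration)} $\left|\E[\psi(x)\sign f_\btheta(x)]-\E[\psi(x)y]\right| \leq \epsilon_n$.
		\item \emph{(Agreement)} $\left|\Pr[f_\btheta(x)f_{\btheta'}(x) \leq 0]-R_{\NN}\right| \leq \epsilon_n$.
	\end{enumerate}
\end{theorem}

We prove the theorem in Appendix~\ref{app:universal}, by combining Theorem~\ref{thm:disagreement} with classical properties of the nearest-neighbor rule.

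\begin{remark}[Arbitrary targets]
	Suppose that $y$ is obtained by flipping a measurable target $f^*(x) \in \{-1,1\}$ independently with probability $p$. Part (2) with $\psi=f^*$ shows that the error relative to $f^*$ converges to $p$. Thus, the limit in Theorem~\ref{thm:tempered} holds for every target and every atomless input distribution.
\end{remark}

\begin{remark}[Distributional generalization]
	By part (2), the predictions on any fixed set of inputs have asymptotically the same frequencies as the noisy labels on that set. By parts (1) and (3), two independently trained networks disagree as often as each of them errs. These are large-sample forms, for the present architecture, of the Feature Calibration and Agreement conjectures of \citet{nakkiran2020}. We do not claim their finite-sample forms.
\end{remark}

\section{A matching lower bound}
\label{sec:lower}

It is natural to ask whether the number of bad gaps is bounded by a constant, at least for local optima or for the KKT points that gradient flow actually reaches. The next theorem shows that it is not, and that part (2) of Theorem~\ref{thm:structure} is tight up to a constant factor.

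\begin{theorem}
\label{thm:lower}
	Let $\sigma$ be the ReLU. For every odd $K \geq 1$ there is a dataset with $K+6$ inputs in $[-2,2]$ and separation $\Delta \geq 2^{-O(K)}$, such that for width $K+4$:
	\begin{enumerate}
		\item Problem~\ref{eq:problem} has a strict local optimum with at least $K$ bad gaps.
		\item For either loss, there is a non-empty open set of initializations from which gradient flow converges in direction to a KKT point with at least $K$ bad gaps.
	\end{enumerate}
\end{theorem}
\begin{proof}[Proof idea (the full proof is in Appendix~\ref{app:lower})]
	We realize the situation that the proof of Theorem~\ref{thm:structure} leaves possible. The multipliers are chosen so that the sinusoid has maximum exactly $2$, attained at $t=0$. The inputs approach $0$ geometrically and have alternating labels. Each gap between them contains a kink, which moves the zero of the network away from the midpoint. Four more neurons supply the required affine part. A local duality argument proves strict local optimality, and the monotonicity of the smoothed margin keeps gradient flow near this point.
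\end{proof}

\begin{remark}[Local optimality]
	The bound $cp$ of \citet{kornowski2023} for local optima goes through the statement that, for inputs in $[0,1]$, the network is affine on a gap next to an isolated noisy example. Theorem~\ref{thm:lower} shows that local optima do not have this property on general datasets. Our proofs do not rely on that statement.
\end{remark}

\appendix

\section{Additional related work}
\label{app:related}

Tempered overfitting has been established for several learning rules. \citet{joshi2024} analyzed minimum-norm univariate ReLU networks in regression, \citet{manoj2023} the minimum description length rule, and \citet{harel2024} minimal and random interpolating threshold networks. These works specify which interpolator is returned, whereas we must cover every KKT point. In high dimension the behavior is different, and the KKT conditions can imply benign overfitting \citep{frei2023,kornowski2023}. Our results do not address input dimensions above one, or deeper networks.

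The cost of representing a univariate function by a ReLU network was computed by \citet{savarese2019} for unpenalized biases. \citet{boursier2023} showed that penalizing the biases weights a kink at $t$ by $h(t)$, and that this weight promotes sparsity. \citet{drabik2026} use the same strict convexity to merge kinks within a run of equal labels. Part (1) of Lemma~\ref{lem:pairs} is a dual version of this observation. Part (3) of that lemma and Lemma~\ref{lem:location}, which deal with neurons that face opposite directions, are the steps that let us dispense with optimality and with the skip connection.

Eq.~\ref{eq:certificate} below is the identity that \citet{vardi2022} derive in proving their Theorems 4.2 and 4.3. Their ReLU theorem assumes that no kink lies on a training input. We cannot assume this, since our networks typically have a kink on each isolated noisy example. Related convex formulations were developed by \citet{pilanci2020} and \citet{wang2022}. The view of neurons as critical directions of a single function determined by the dual variables also appears in \citet{maennel2018} and \citet{chizat2020}.

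\section{The KKT conditions}
\label{app:KKT}

A feasible point $\btheta$ of Problem~\ref{eq:problem} is a KKT point if there are $\lambda_1,\ldots,\lambda_n \geq 0$ such that $\btheta \in \sum_i \lambda_i y_i \partial^\circ_\btheta f_\btheta(x_i)$, and
\begin{equation}
\label{eq:slackness}
	\lambda_i>0 \;\; \Longrightarrow \;\; f_\btheta(x_i)=y_i~.
\end{equation}
By the sum and chain rules for the Clarke subdifferential, there are then numbers $\sigma'_{ij} \in [\alpha,1]$, equal to $1$ if $w_jx_i+b_j>0$ and to $\alpha$ if $w_jx_i+b_j<0$, such that for every $j \in [k]$
\begin{equation}
\label{eq:stationarity}
	v_j=\sum_{i \in [n]} \lambda_i y_i \sigma(w_jx_i+b_j)~, \qquad (w_j,b_j)=v_j\sum_{i \in [n]} \lambda_i y_i \sigma'_{ij}\,(x_i,1)~.
\end{equation}
Our upper bounds use only feasibility and Eqs.~\ref{eq:slackness} and~\ref{eq:stationarity}. Hence they do not depend on any convention for $\sigma'(0)$.

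\section{Proofs}
\label{app:proofs}

\subsection{Auxiliary lemmas}
\label{app:auxiliary}

Fix a dataset and a KKT point $\btheta$ with multipliers $\lambda_1,\ldots,\lambda_n$, and write $f=f_\btheta$. We first set up some terminology.

\paragraph{Blocks and spans.}
An input $x_i$ is a \emph{support point} if $\lambda_i>0$. Support points exist, since otherwise Eq.~\ref{eq:stationarity} gives $\btheta=\mathbf{0}$, which is infeasible. List them from left to right, and split the list into maximal runs of equal label. These runs are the \emph{blocks} $B_1,\ldots,B_m$, and $m \leq r+1$. Let $\bar{y}_l$ be the label of $B_l$, let $x_l^-=\min B_l$ and $x_l^+=\max B_l$, and put $x_0^+=-\infty$ and $x_{m+1}^-=\infty$. The \emph{span} of $B_l$ is the open interval
\[
	I_l=(x_{l-1}^+,\,x_{l+1}^-)~.
\]
The support points in $I_l$ are exactly those of $B_l$. The spans cover $\reals$, we have $I_l \cap I_{l+1}=(x_l^+,x_{l+1}^-)$, and spans whose indices differ by at least $2$ are disjoint. We call $I_1$ and $I_m$ \emph{outer} spans, and the others \emph{inner} spans.

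\paragraph{Neurons.}
An index $j$ with $v_jw_j=0$ contributes a constant to $f$. From now on, a \emph{neuron} is an index $j$ with $v_jw_j \neq 0$. It has \emph{location} $t_j=-b_j/w_j$, \emph{orientation} $o_j=\sign(w_j)$ and \emph{sign} $s_j=\sign(v_j)$. Its contribution to $f$ is $v_j|w_j|\,\sigma(o_j(x-t_j))$. This function is affine on each side of $t_j$, convex if $s_j=1$, and concave if $s_j=-1$.

A neuron located in $I_l$ is \emph{proper} for $I_l$ if $s_j=-\bar{y}_l$, and \emph{improper} for $I_l$ otherwise. Thus, proper neurons contribute concave terms to $\bar{y}_l f$, and improper neurons contribute convex terms. A span is \emph{regular} if it has no improper neuron, and \emph{irregular} otherwise. A neuron located in $I_l \cap I_{l+1}$ is proper for one of these spans and improper for the other.

\paragraph{Dual functions.}
For $o \in \{-1,1\}$ define
\begin{equation}
\label{eq:dual}
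	G_o(t)=\sum_{i \in [n]} \lambda_i y_i\, \sigma(o(x_i-t))~, \qquad H_o(t)=\frac{G_o(t)}{h(t)}~,
\end{equation}
and let $D=H_1-H_{-1}$. Since $\sigma(z)-\sigma(-z)=(1+\alpha)z$, the function $G_1-G_{-1}$ is affine. Also, $1/h(t)=\cos\varphi(t)$ and $t/h(t)=\sin\varphi(t)$. Hence there are $\kappa \geq 0$ and $\varphi_0 \in \reals$ such that
\begin{equation}
\label{eq:sinusoid}
	D(t)=\kappa\cos(\varphi(t)-\varphi_0) \qquad \text{for all } t \in \reals~.
\end{equation}

\begin{lemma}
\label{lem:certificate}
	Let $j$ be a neuron located in $I_l$. Then $H_{o_j}(t_j)=s_j$, and for every $t \in I_l$
	\[
		\bar{y}_l H_{o_j}(t) \geq \bar{y}_l s_j \cos(\varphi(t)-\varphi(t_j))~.
	\]
\end{lemma}
\begin{proof}
	Take the inner product of the second identity in Eq.~\ref{eq:stationarity} with $(w_j,b_j)$. Since $\sigma'_{ij}\cdot(w_jx_i+b_j)=\sigma(w_jx_i+b_j)$, the first identity gives $w_j^2+b_j^2=v_j^2$. Thus $|v_j|=|w_j|h(t_j)$, and dividing the second identity by $v_j$ yields
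	\begin{equation}
	\label{eq:certificate}
		\sum_{i \in [n]} \lambda_i y_i \sigma'_{ij}\,(x_i,1)=s_j\frac{(w_j,b_j)}{\norm{(w_j,b_j)}}=s_jo_j\frac{(1,-t_j)}{h(t_j)}~.
	\end{equation}
	Fix $t \in I_l$ and let $z_i=o_j(x_i-t)$. The inner product of Eq.~\ref{eq:certificate} with $o_j(1,-t)$ is
	\[
		\sum_{i \in [n]} \lambda_i y_i \sigma'_{ij}z_i=s_j\frac{1+t_jt}{h(t_j)}=s_j h(t)\cos(\varphi(t)-\varphi(t_j))~.
	\]
	Therefore,
	\begin{equation}
	\label{eq:remainder}
		G_{o_j}(t)-s_j h(t)\cos(\varphi(t)-\varphi(t_j))=\sum_{i \in [n]} \lambda_i y_i \left[\sigma(z_i)-\sigma'_{ij}z_i\right]~.
	\end{equation}
	Every bracket is non-negative, because $\sigma(z)=\max_{a \in [\alpha,1]} az$. If $x_i$ is outside the closed interval between $t$ and $t_j$, then $z_i$ and $w_jx_i+b_j$ are non-zero and have the same sign, so the bracket vanishes. Every support point in that closed interval lies in $I_l$ and has label $\bar{y}_l$. Multiplying Eq.~\ref{eq:remainder} by $\bar{y}_l/h(t)$ now gives the inequality. For $t=t_j$, the only possible remaining term has $x_i=t_j$ and hence $z_i=0$. The right-hand side is then zero, which gives $H_{o_j}(t_j)=s_j$.
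\end{proof}

We now apply the lemma to two neurons at once.

\begin{lemma}
\label{lem:pairs}
	Let $j$ and $j'$ be neurons located in $I_l$, where $j$ is proper for $I_l$, and let $\zeta=|\varphi(t_j)-\varphi(t_{j'})| \in [0,\pi)$.
	\begin{enumerate}
		\item If $o_{j'}=o_j$, then $j'$ is proper and $t_{j'}=t_j$.
		\item If $j'$ is proper and $t_{j'} \neq t_j$, then $D$ takes both positive and negative values on $I_l$.
		\item If $j'$ is improper, then $|D(t)|=1+\cos\zeta$ for some $t \in I_l$.
	\end{enumerate}
	Consequently, the proper neurons of a span occupy at most two locations, and those of an irregular span occupy at most one.
\end{lemma}
\begin{proof}
	Let $P=\bar{y}_lH_{o_j}$, $P'=\bar{y}_lH_{o_{j'}}$ and $e=\bar{y}_ls_{j'}$. Thus $e=-1$ if $j'$ is proper and $e=1$ otherwise. By Lemma~\ref{lem:certificate},
	\[
		P(t_j)=-1~, \qquad P(t_{j'}) \geq -\cos\zeta~, \qquad P'(t_{j'})=e~, \qquad P'(t_j) \geq e\cos\zeta~.
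	\]
	If $o_{j'}=o_j$ then $P=P'$, so $e\cos\zeta \leq -1$. Since $\zeta<\pi$, this forces $e=-1$ and $\zeta=0$, which proves (1).

	In cases (2) and (3) the orientations therefore differ, so $P'-P$ equals $D$ or $-D$. Moreover,
	\[
		(P'-P)(t_j) \geq 1+e\cos\zeta~, \qquad (P'-P)(t_{j'}) \leq e+\cos\zeta~.
	\]
	In case (2), $e=-1$ and $\zeta>0$, so the first value is positive and the second is negative. In case (3), both right-hand sides equal $1+\cos\zeta$, and the intermediate value theorem applies.

	By (1), proper neurons have at most one location for each orientation. If the span has an improper neuron, then (1) also shows that all its proper neurons have the orientation opposite to that neuron.
\end{proof}

\begin{lemma}
\label{lem:shape}
	\begin{enumerate}
		\item The zeros of $f$ in any one span meet at most $4$ gaps.
		\item An inner span $I_l$ has a proper neuron. It contains exactly two zeros of $f$, one in $I_{l-1} \cap I_l$ and one in $I_l \cap I_{l+1}$. If it is irregular then $|B_l| \leq 2$.
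	\end{enumerate}
\end{lemma}
\begin{proof}
	Let $F=\bar{y}_lf$. If $I_l$ is regular, then $F$ is concave on the closure of $I_l$. If $I_l$ is irregular, then by Lemma~\ref{lem:pairs} there is $t \in I_l$ such that $F$ is convex on each of the two closed intervals into which $t$ divides the closure of $I_l$.

	The zero set of a convex or concave function on an interval has at most two components. Each component lies in a single gap, because $f(x_i) \neq 0$ for all $i$. This proves (1).

	Let $I_l=(a,b)$ be inner. By Eq.~\ref{eq:slackness}, $F(a)=F(b)=-1$ and $F=1$ on $B_l$. So $F$ is not convex on $[a,b]$, and a proper neuron exists. Also, $F$ has a zero in each of $(a,x_l^-)$ and $(x_l^+,b)$. If $F$ is concave then it has no other zero, as it takes a positive value. Otherwise $F$ is convex on $[a,t]$ and on $[t,b]$. A convex function that equals $-1$ at an endpoint of its interval takes every value greater than $-1$ at most once. Hence $F$ takes each of the values $0$ and $1$ at most twice on $[a,b]$. The same argument applies whenever $I_l$ is irregular, which completes (2).
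\end{proof}

With $\kappa$ and $\varphi_0$ from Eq.~\ref{eq:sinusoid}, define
\[
	u_0=\begin{cases} 0 & \text{if } \kappa \leq 2~, \\ \arccos(2/\kappa) & \text{if } \kappa>2~, \end{cases}
	\qquad\quad Z=\{\varphi_0-u_0,\;\varphi_0+u_0\} \subseteq \circl~.
\]

\begin{lemma}
\label{lem:location}
	An irregular inner span of angular length $L$ contains a point $t$ with $\dist(\varphi(t),Z) \leq L$.
\end{lemma}
\begin{proof}
	The span has a proper neuron by Lemma~\ref{lem:shape}, and an improper one by assumption. By Lemma~\ref{lem:pairs}(3), there are $t$ in the span and $\zeta \leq L$ with $|D(t)|=1+\cos\zeta$. If $\zeta \geq \pi/2$ the claim is trivial, so assume $\zeta<\pi/2$. Let $u=\dist(\varphi(t),\varphi_0) \in [0,\pi/2]$. By Eq.~\ref{eq:sinusoid} we have $\kappa\cos u=1+\cos\zeta$, so $\kappa>0$ and
	\[
		2\cos\zeta \leq \kappa\cos u \leq 2~.
	\]
	Note that $\cos u_0=\min\{1,2/\kappa\}$. The upper bound therefore gives $u \geq u_0$. The lower bound gives $\cos u \geq \cos u_0\cos\zeta \geq \cos(u_0+\zeta)$, and since $u_0+\zeta \leq \pi$ we get $u \leq u_0+\zeta$. Hence $\dist(\varphi(t),Z) \leq u-u_0 \leq \zeta \leq L$.
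\end{proof}

\begin{lemma}
\label{lem:count}
	For $\rho \in (0,\pi]$, at most $8\log_2(2\pi/\rho)$ irregular inner spans have angular length at least $\rho$. In particular, there are at most $8\log_2(2\pi/\Delta)$ irregular inner spans in total.
\end{lemma}
\begin{proof}
	Assign to each such span a point of $Z$ for which Lemma~\ref{lem:location} holds. Split the spans into at most four classes, according to this point and the parity of the index. Fix a class, with point $z$. Its spans are mapped by $\varphi$ to pairwise disjoint open arcs of $\circl$. At most two of the arcs contain $z$ or $z+\pi/2$. Each other arc lies in one of the two open half-circles between these points.

	Identify a half-circle with $(0,\pi/2)$ through the distance from $z$, and let $(a_1,b_1),\ldots,(a_N,b_N)$ be its arcs in increasing order. Then $b_1 \geq \rho$, and Lemma~\ref{lem:location} gives $a_i \leq b_i-a_i$. Hence $b_{i+1} \geq 2a_{i+1} \geq 2b_i$. If $N \geq 1$ it follows that $2^{N-1}\rho \leq \pi/2$, so in all cases $N \leq \log_2(\pi/\rho)$. The class thus has at most $2+2\log_2(\pi/\rho)=2\log_2(2\pi/\rho)$ members.

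	Finally, the endpoints of an inner span are distinct inputs, so its angular length is at least $\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}
\label{app:structure}

By Lemma~\ref{lem:shape}(1), the zeros of $f$ in the outer spans meet at most $8$ gaps. Let $z$ be a zero that lies in no outer span. By Lemma~\ref{lem:shape}(2), $z$ belongs to $I_l \cap I_{l+1}=(x_l^+,x_{l+1}^-)$ for some $l$, and it is the only zero in this interval. Since $f(x_l^+)=\bar{y}_l$ and $f(x_{l+1}^-)=-\bar{y}_l$, the function $f$ has sign $\bar{y}_l$ on $[x_l^+,z)$ and the opposite sign on $(z,x_{l+1}^-]$. The gap containing $z$ has an endpoint in each of these intervals, so it is a switch gap. This proves part (1).

Suppose in addition that $I_l$ and $I_{l+1}$ are both regular. A neuron located in their intersection would be improper for one of them, so there is no such neuron. Hence $f$ is affine on $[x_l^+,x_{l+1}^-]$, with values $\bar{y}_l$ and $-\bar{y}_l$ at the endpoints. In particular $|f|<1$ on $(x_l^+,x_{l+1}^-)$, so by feasibility this interval contains no input. It is therefore the gap containing $z$. The function $f$ changes sign exactly at its midpoint, and the gap is not bad.

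A gap that contains no zero of $f$ is not bad either. Indeed, $f$ then has a constant sign on its closure, and this sign is the label of each of its finite endpoints. We conclude:
\begin{equation}
\label{eq:bad}
	\text{every bad gap contains a zero of $f$ that lies in an outer span or in an irregular inner span.}
\end{equation}
Each inner span contains two zeros, so part (2) follows from Lemma~\ref{lem:count}.

For part (3), let $U=\{x : \dist(\varphi(x),Z) \leq 2\rho\}$. The zeros in outer spans, and in irregular inner spans of angular length at least $\rho$, meet at most $8+16\log_2(2\pi/\rho)$ gaps. Every other irregular inner span is contained in $U$ by Lemma~\ref{lem:location}. By Statement~\ref{eq:bad}, every remaining bad gap thus meets $U$. A gap that meets $U$ without being contained in it must contain a boundary point of $U$, and $U$ has at most $4$ boundary points. This proves part (3). \qed

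\subsection{Proof of Theorem~\ref{thm:regions}}
\label{app:regions}

The number of linear regions exceeds the number of distinct neuron locations by at most one, so we count locations. Call a closed interval \emph{free} if its interior contains no support point. On a free interval $G_1$ and $G_{-1}$ are affine. By Lemma~\ref{lem:certificate}, an improper neuron $j$ of $I_l$ satisfies $\bar{y}_lG_{o_j}(t_j)=h(t_j)$. Since $h$ is strictly convex, it meets an affine function at most twice. Hence, in a free interval the improper neurons of $I_l$ occupy at most two locations for each orientation.

\paragraph{Outer spans.}
A regular outer span contains at most two locations by Lemma~\ref{lem:pairs}. Let $I_l$ be an irregular outer span. Removing the location of its proper neurons, if there is one, leaves at most two open intervals. Let $J$ be one of them. All neurons in $J$ are improper, so $\bar{y}_lf$ is convex on $J$ and is non-differentiable at every location in $J$. If $J$ contains three or more support points, then $\bar{y}_lf=1$ at all of them, and by convexity it is constant between the extreme two. In that case no location lies strictly between these two points. Thus, in all cases the locations in $J$ are covered by three free intervals, and there are at most $12$ of them. An outer span therefore contains at most $25$ locations, and the two together at most $50$.

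\paragraph{Inner spans.}
To an inner span $I_l$ we assign the locations of its proper neurons, and the locations of those of its improper neurons that lie in $[x_l^-,x_l^+]$. Every location outside the outer spans is assigned. Indeed, it lies either in $[x_l^-,x_l^+]$ for an inner span $I_l$, or in the intersection of two consecutive inner spans, where its neuron is proper for one of them.

If $I_l$ is irregular, then it has exactly one proper location, and $[x_l^-,x_l^+]$ is free because $|B_l| \leq 2$ (Lemmas~\ref{lem:pairs} and~\ref{lem:shape}). By Lemma~\ref{lem:pairs}(1) all its improper neurons have the same orientation. So it is assigned at most $3$ locations.

If $I_l$ is regular, then it is assigned one or two locations. In the latter case, Lemma~\ref{lem:pairs}(2) shows that the affine function $G_1-G_{-1}$ changes sign in $I_l$. Its unique zero then lies in $I_l$, which can happen for at most two spans.

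There are at most $r$ inner spans. The number of locations is therefore at most $3r+50$, and by Lemma~\ref{lem:count} it is also at most $r+2+2 \cdot 8\log_2(2\pi/\Delta)+50$. \qed

\subsection{Proof of Theorem~\ref{thm:disagreement}}
\label{app:disagreement}

Since $\mu$ is atomless, the inputs are almost surely distinct, and the distribution function of $\mu$ maps them to i.i.d.\ uniform points in $[0,1]$. The masses of the $n+1$ gaps are the spacings of these points. Each spacing exceeds $u \in [0,1]$ with probability $(1-u)^n \leq e^{-nu}$. Let $M_n$ be the largest mass of a gap. By the union bound, with probability at least $1-\delta$,
\begin{equation}
\label{eq:maxgap}
	M_n \leq \frac{\log((n+1)/\delta)}{n}~.
\end{equation}
This event depends only on the inputs. Fix any labeling, KKT point and $\rho$. Up to the finitely many inputs and midpoints, the set $\{x : f_\btheta(x)\NN_S(x) \leq 0\}$ is contained in the union of the bad gaps. By Theorem~\ref{thm:structure}(3), this union has mass at most $2\omega(2\rho)+(16\log_2(2\pi/\rho)+12)M_n$. \qed

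\subsection{Proof of Theorem~\ref{thm:tempered}}
\label{app:tempered}

Let $\mu$ be uniform on $[0,1]$. There $\varphi' \geq 1/2$, so $\omega(\rho) \leq 4\rho$. Apply Theorem~\ref{thm:disagreement} with $\rho=1/n$ and confidence parameter $\delta/2$. With probability at least $1-\delta/2$, we have $M_n=O(\log(n/\delta)/n)$ and every KKT point satisfies
\[
	\left|\mu(\{f_\btheta \leq 0\})-\mu(\{\NN_S=-1\})\right|=O\left(\frac{\log^2(n/\delta)}{n}\right)~.
\]
It remains to show that $\mu(\{\NN_S=-1\})$ is close to $p$.

Let $d_0,\ldots,d_n$ be the masses of the gaps from left to right, and let $\xi_i$ be the indicator of $y_i=-1$. The $\xi_i$ are i.i.d.\ Bernoulli$(p)$ and independent of the $d_i$. With $A=\sum_{i=1}^n \xi_id_i$ and $A'=\sum_{i=1}^n \xi_id_{i-1}$, we have
\[
	\mu(\{\NN_S=-1\})=\frac{A+A'}{2}+\frac{\xi_1d_0+\xi_nd_n}{2}~,
\]
and the last term lies in $[0,M_n]$. Uniform spacings are exchangeable. Hence each of $A,A'$ is distributed as $U_{(N)}$, the $N$-th smallest of $n$ i.i.d.\ uniform variables, where $N \sim \mathrm{Bin}(n,p)$ is independent of them and $U_{(0)}=0$.

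For $u \in [0,1]$, let $N_u$ count the uniform variables in $[0,u]$. Then $U_{(N)} \leq u$ if and only if $N_u-N \geq 0$. Let $\epsilon>0$ and $u=p \pm \epsilon$. If $u \in [0,1]$, then $N_u-N$ is a sum of $n$ i.i.d.\ variables in $[-1,1]$, with mean $\pm\epsilon$ and variance at most $2p+\epsilon$. If $u \notin [0,1]$, the corresponding tail event for $U_{(N)}$ is empty. Bernstein's inequality therefore gives
\[
	\Pr\left[|U_{(N)}-p|>\epsilon\right] \leq 2\exp\left(-\frac{n\epsilon^2}{2(2p+\epsilon)+4\epsilon/3}\right) \leq 2\exp\left(-\frac{n\epsilon^2}{4(p+\epsilon)}\right)~.
\]
For $\epsilon=\sqrt{8p\log(8/\delta)/n}+8\log(8/\delta)/n$ this is at most $\delta/4$. A union bound over $A$ and $A'$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}
\label{app:universal}

Let $\mu$ be the input marginal, let $q(x)=\E[y \mid x]=2\eta(x)-1$, and let $\nu(x)$ be the input of $S$ nearest to $x$. We use the following classical fact \citep[Lemma~5.4]{devroye1996}: for every distribution $\mu$ and every $\mu$-integrable $q$, if $x \sim \mu$ is independent of the sample, then $\E|q(\nu(x))-q(x)| \to 0$ as $n \to \infty$.

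Let $V_i=\{x : \nu(x)=x_i\}$. For any fixed measurable $\psi:\reals \to [-1,1]$,
\[
	\int \psi\,(\NN_S-q)\,d\mu=\sum_{i \in [n]} (y_i-q(x_i))\int_{V_i}\psi\,d\mu+\int \psi\,(q \circ \nu-q)\,d\mu~.
\]
Given the inputs, the terms of the sum are independent and have mean zero. Their total variance is at most $\sum_i \mu(V_i)^2 \leq \max_i \mu(V_i) \leq 2M_n$. Hence
\[
	\E\left|\int \psi\,(\NN_S-q)\,d\mu\right| \leq \beta_n:=\sqrt{2\,\E M_n}+\E|q(\nu(x))-q(x)|~.
\]
The number $\beta_n$ does not depend on $\psi$, and it tends to zero by Eq.~\ref{eq:maxgap} and the fact above.

We apply this bound three times: to $S$ with the given $\psi$, to $S$ with $q$ in place of $\psi$, and, conditionally on $S$, to $S'$ with $\NN_S$ in place of $\psi$. By Markov's inequality, with probability at least $1-3\sqrt{\beta_n}$ each of
\[
	\int \psi\,(\NN_S-q)\,d\mu~, \qquad \int q\,(\NN_S-q)\,d\mu~, \qquad \int \NN_S\,(\NN_{S'}-q)\,d\mu
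\]
has absolute value at most $\sqrt{\beta_n}$. Now, $\E[\psi(x)y]=\int \psi q\,d\mu$ and $R_{\NN}=\frac{1}{2}\left(1-\int q^2d\mu\right)$, while
\[
	\Pr[y \neq \NN_S(x)]=\frac{1-\int q\,\NN_S\,d\mu}{2}~, \qquad \Pr[\NN_S(x) \neq \NN_{S'}(x)]=\frac{1-\int \NN_S\,\NN_{S'}\,d\mu}{2}~.
\]
So on this event the three claims hold with error $\sqrt{\beta_n}$ for $\NN_S,\NN_{S'}$ in place of $f_\btheta,f_{\btheta'}$.

Let $\beta'_n \to 0$ be the bound of Theorem~\ref{thm:disagreement} with $\rho=\delta=1/n$. With probability at least $1-2/n$ it holds for both samples. Replacing the nearest-neighbor rules by any KKT points then changes each of the three quantities by at most $2\beta'_n$. The theorem follows with $\epsilon_n=3\sqrt{\beta_n}+2\beta'_n+2/n$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\subsubsection{The construction}

For $l \in [K]$ let
\[
	s_l=(-1)^{l-1}~, \qquad \tau_l=3^{\,l-K-2}~, \qquad t_l=\frac{2\tau_l}{1-\tau_l^2}~, \qquad d_l=\frac{2\tau_l}{1+\tau_l^2}~,
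\]
and put $\tau_0=t_0=d_0=0$. We have $h(t_l)=(1+\tau_l^2)/(1-\tau_l^2)$ and $h'(t_l)=d_l$. Hence the tangent line to $h$ at $t_l$ is
\begin{equation}
\label{eq:tangent}
	t \mapsto 1+d_l(t-\tau_l)~.
\end{equation}
For $l \in [K]$ define
\[
	z_l=\frac{d_l\tau_l+d_{l-1}\tau_{l-1}}{d_l+d_{l-1}}~, \qquad Q_l=\frac{t_l-z_l}{z_l-t_{l-1}}~.
\]
Since $\tau_l \leq 1/9$, we have $t_l/\tau_l \in [2,2.1]$. In particular $t_K<1/4$, and as $z_1=\tau_1$ we get $Q_1 \in [1,1.1]$. For $l \geq 2$, the ratio $\varrho=d_{l-1}/d_l$ lies in $[1/3,0.34]$, so
\[
	\frac{z_l}{\tau_l}=\frac{1+\varrho/3}{1+\varrho} \in \left[0.8,\tfrac{5}{6}\right]~, \qquad \frac{t_{l-1}}{\tau_l} \in \left[\tfrac{2}{3},0.7\right]~, \qquad Q_l \in [7,13]~.
\]
Thus $t_{l-1}<z_l<t_l$ and $t_l-z_l \geq \tau_l$ for all $l \in [K]$. Let $F_0=4$ and $F_l=Q_l(F_{l-1}-1)-1$. By induction, $2 \leq F_l \leq 4 \cdot 13^l$.

Let $\chi:[-1,1] \to \reals$ be the linear interpolation of the values
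\[
	\chi(-1)=-1~, \qquad \chi(t_l)=(-1)^lF_l \quad (0 \leq l \leq K)~, \qquad \chi(1)=1~.
\]
These values alternate in sign because $K$ is odd. So for $l \in [K]$ the slope of $\chi$ jumps at $t_l$ by $s_lc_l$, for some $c_l>0$. Also,
\[
	\chi(z_l)=s_l\,\frac{Q_lF_{l-1}-F_l}{Q_l+1}=s_l \qquad (l \in [K])~.
\]
Let $z_0=-3/5$ and $z_{K+1}=1-2(1-t_K)/(F_K+1) \in (t_K,1)$. Then $\chi(z_0)=1$ and $\chi(z_{K+1})=-1$.

\paragraph{The network.}
The function $\chi(x)-\sum_{l \in [K]} s_lc_l\,\sigma(-s_l(x-t_l))$ is affine on $[-1,0]$ and on $[0,1]$. Write it as $a+a_-\sigma(-x)+a_+\sigma(x)$. For $T>0$ define
\begin{equation}
\label{eq:network}
\begin{split}
	f(x)={}&\sum_{l \in [K]} s_lc_l\,\sigma(-s_l(x-t_l))+(T+a_-)\,\sigma(-x)-(T-a_+)\,\sigma(x) \\
	&+\frac{T+a}{2}\,\sigma(x+1)-\frac{T-a}{2}\,\sigma(1-x)~.
\end{split}
\end{equation}
On $[-1,1]$ the second line equals $a+Tx$, so $f=\chi$ there. The slope of $f$ is $5-(T+a)/2$ on $(-\infty,-1)$, and $\chi'(1^-)-(T-a)/2$ on $(1,\infty)$. The slopes of $\chi$ and the numbers $a,a_\pm$ have magnitude at most $2^{O(K)}$. We can therefore choose $T \leq 2^{O(K)}$ such that $T>\max\{|a|,|a_-|,|a_+|\}$ and both outer slopes are at most $-2$.

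Each of the $K+4$ terms in Eq.~\ref{eq:network} has the form $s c\,\sigma(o(x-t))$ with $s,o \in \{-1,1\}$ and $c>0$. We realize it by the neuron
\begin{equation}
\label{eq:balanced}
	w=o\sqrt{c/h(t)}~, \qquad b=-wt~, \qquad v=s\sqrt{c\,h(t)}~.
\end{equation}
This is the unique realization with $v^2=w^2+b^2$. Let $\btheta$ be the resulting parameters.

\paragraph{The dataset.}
Let $z_{-1}=-1$ and $z_{K+2}=1$. By the choice of $T$, there are $z_{-2} \in [-2,-1)$ with $f(z_{-2})=1$ and $z_{K+3} \in (1,2]$ with $f(z_{K+3})=-1$. The dataset consists of the $K+6$ inputs $z_{-2}<z_{-1}<\ldots<z_{K+3}$, where $z_l$ has label $f(z_l) \in \{-1,1\}$. The labels, from left to right, are
\begin{equation}
\label{eq:labels}
	+1,\;-1,\;+1,\;s_1,\ldots,s_K,\;-1,\;+1,\;-1~.
\end{equation}
Consecutive inputs are at distance at least $2^{-O(K)}$, by the bounds on $\tau_l$, $F_K$ and $T$. Since $\varphi' \geq 1/5$ on $[-2,2]$, we get $\Delta \geq 2^{-O(K)}$.

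For $l \in [K]$ we have $z_l<t_l<z_{l+1}$. The point $\hat{z}_l=(z_l+t_l)/2$ thus lies strictly to the left of the midpoint of the gap $(z_l,z_{l+1})$, and
\begin{equation}
\label{eq:witness}
	f(\hat{z}_l)\,\NN_S(\hat{z}_l)=s_lf(\hat{z}_l)=\frac{1-F_l}{2}<0~.
\end{equation}
Hence these $K$ gaps are bad.

\subsubsection{Proof of part 1}

Let $g$ be the continuous function that is affine on every gap and satisfies
\begin{gather*}
	g=-1 \text{ on } (-\infty,z_{-2}]~, \qquad g(-1)=1+\sqrt{2}~, \qquad g=0 \text{ on } [z_0,z_1]~, \\
	g(t)=s_ld_l(t-\tau_l) \text{ on } [z_l,z_{l+1}] \text{ for } l \in [K]~, \qquad g(1)=-1-\sqrt{2}~, \qquad g=1 \text{ on } [z_{K+3},\infty)~.
\end{gather*}
The formulas agree at $z_1,\ldots,z_K$ by the definition of these points. Note that $g(z_{K+1})>0$. From left to right, the slopes of $g$ on the gaps are
\[
	0,\quad \text{positive},\quad \text{below } {-1},\quad 0,\quad s_1d_1,\ldots,s_Kd_K,\quad \text{below } {-1},\quad \text{positive},\quad 0~.
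\]
Denote the examples again by $(x_i,y_i)$. Comparing with Eq.~\ref{eq:labels}, the slope of $g$ jumps at $x_i$ by $\lambda_iy_i$ with $\lambda_i>0$. Define $G_{\pm 1}$ from these $\lambda_i$ as in Eq.~\ref{eq:dual}. Both functions have the same slope jumps as $g$. Moreover, $G_{-1}$ vanishes to the left of the data and $G_1$ vanishes to its right. Hence $G_o=g-o$.

We claim that for each neuron of $\btheta$, with sign $s$, orientation $o$ and location $t^*$,
\begin{equation}
\label{eq:local}
	sG_o(t) \leq h(t) \text{ for all $t$ near $t^*$, with equality exactly at } t=t^*~.
\end{equation}
We check the neurons of Eq.~\ref{eq:network} in turn.
\begin{itemize}
	\item For the neuron at $t_l$ with $l \in [K]$, we have $sG_o=s_lg+1$. Near $t_l$ this is the tangent line in Eq.~\ref{eq:tangent}, and $h$ is strictly convex.
	\item For the two neurons at $0$, we have $sG_o=1 \pm g$. This equals $1$ near $0$, which is the tangent line to $h$ at $0$.
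	\item For the neuron at $-1$, we have $sG_o=g-1$, which equals $\sqrt{2}=h(-1)$ there. Its slope is positive on the left and below $-1$ on the right, while $h'(-1)=-1/\sqrt{2}$.
	\item For the neuron at $1$, we have $sG_o=-g-1$, which equals $\sqrt{2}=h(1)$ there. Its slope is above $1$ on the left and negative on the right, while $h'(1)=1/\sqrt{2}$.
\end{itemize}

Let $\btheta'=(v'_j,w'_j,b'_j)_j$ be feasible and sufficiently close to $\btheta$. Its neurons have the same signs and orientations $o_j$ as those of $\btheta$, and Statement~\ref{eq:local} applies at their locations $t'_j$. Since $|w'_j|h(t'_j)=\norm{(w'_j,b'_j)}$, we obtain
\[
	\sum_i \lambda_i \leq \sum_i \lambda_iy_if_{\btheta'}(x_i)=\sum_j v'_j|w'_j|\,G_{o_j}(t'_j) \leq \sum_j |v'_j|\,|w'_j|\,h(t'_j) \leq \frac{1}{2}\norm{\btheta'}^2~.
\]
For $\btheta'=\btheta$ all three inequalities are equalities. Hence $\btheta$ is a local optimum.

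Suppose that $\norm{\btheta'}=\norm{\btheta}$. Then all three are equalities for $\btheta'$ as well. So $f_{\btheta'}(x_i)=y_i$ for all $i$, the neurons of $\btheta'$ have the same locations as those of $\btheta$, and they are balanced. The function $f_{\btheta'}-f$ vanishes at all inputs, and can have kinks only at $-1,t_0,\ldots,t_K,1$. It vanishes on $(-\infty,-1]$, which contains two inputs. Each of the subsequent intervals $[-1,t_0],[t_0,t_1],\ldots,[t_K,1],[1,\infty)$ has an input in its interior, so by induction $f_{\btheta'}=f$ on $\reals$. The $K+4$ ReLU functions in Eq.~\ref{eq:network} are linearly independent: their kinks are distinct, except for the independent pair $\sigma(x),\sigma(-x)$. The two networks therefore have the same coefficients, and Eq.~\ref{eq:balanced} gives $\btheta'=\btheta$. Thus the local optimum is strict.

\subsubsection{Proof of part 2}

Let $\gamma(\btheta')=\min_i y_if_{\btheta'}(x_i)/\norm{\btheta'}^2$. This function is continuous away from the origin and invariant under positive scaling. Let $\gamma^*=\gamma(\btheta)=1/\norm{\btheta}^2$. A unit vector $\btheta'$ near $\btheta/\norm{\btheta}$ can be rescaled to a feasible point near $\btheta$ with squared norm $1/\gamma(\btheta')$. By part (1), $\btheta/\norm{\btheta}$ is therefore a strict local maximum of $\gamma$ on the unit sphere. Choose a closed spherical cap $B$ around it, so small that the maximum $\gamma_1$ of $\gamma$ on the boundary of $B$ is less than $\gamma^*$, and that the strict inequalities in Eq.~\ref{eq:witness} hold for every network with parameters in $B$.

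For $R>0$ we have $\cl(R\btheta)=(K+6)\,\ell(R^2)$. For both losses, $\ell^{-1}((K+6)\,\ell(R^2))=R^2-\log(K+6)+o(1)$ as $R \to \infty$, and hence $\tilde{\gamma}(R\btheta) \to \gamma^*$. So for large $R$ there is an open neighborhood of $R\btheta$ on which $\cl<\ell(0)$, $\tilde{\gamma}>\gamma_1$, and the direction of the parameters lies in the interior of $B$.

Start gradient flow in this neighborhood. The loss does not increase along the flow, so $\btheta(t) \neq \mathbf{0}$. Since $\ell$ is decreasing and $\cl$ is at least each of its terms, we have $\gamma \geq \tilde{\gamma}$. Theorem~\ref{thm:known} then gives $\gamma(\btheta(t)) \geq \tilde{\gamma}(\btheta(0))>\gamma_1$ for all $t \geq 0$. Thus the direction of $\btheta(t)$ never reaches the boundary of $B$. By Theorem~\ref{thm:known} it converges to the direction of a KKT point, and this direction lies in $B$. By the choice of $B$, that KKT point has at least $K$ bad gaps. \qed

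\end{document}
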